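# Sample Complexity of the Inverse Portfolio Problem with Mean-Deviation Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse portfolio problem asks for an investor's deviation measure, given the portfolio that the investor has selected. This work determines how many independent return scenarios $T$ the task requires when the number $n$ of assets is large. The investor minimizes a mixed CVaR-deviation with levels in a fixed compact subinterval of $(0,1)$, short selling is allowed, and the Sharpe ratio is fixed. Suppose that returns are generated linearly by independent shocks with exponential moments, bounded Fisher information, and nondegenerate cumulants. Then, for all but a vanishing fraction of portfolios, two mixed CVaR-deviations can be told apart if and only if $T/n^k\to\infty$, where $k$ is an explicit integer determined by the pair. In particular, mixtures of $s$ CVaR-deviations can be recovered if and only if $T/n^{2s-1}\to\infty$. With no bound on $s$, the minimax error is of order $\ln n/\ln T$ for $n\le T\le\exp(n^\gamma)$ and some $\gamma>0$. Least-squares calibration attains this rate if the covariance matrix is polynomially conditioned. The lower bound $\ln n/\ln T$ also holds for most portfolios under every log-concave return distribution.

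**Key Words:** risk preferences, inverse optimization, deviation measure, conditional value-at-risk, minimax rate, Cornish–Fisher expansion.

## 1 Introduction

A model of risk preferences is useful only if its ingredients can be determined for a particular investor. The mean-variance model [16] avoids this difficulty by giving everyone the same measure of risk. The deviation measures of Rockafellar et al. [17, 18] let each investor have a personal functional $\mathcal D$ and solve

$$\min_{X\in\mathcal V}\mathcal D(X)\quad\text{subject to}\quad EX\ge\pi \tag{1}$$

over a set $\mathcal V$ of portfolio returns. Grechuk and Zabarankin [6] proposed to infer $\mathcal D$ from the investor's portfolio $X^*$. They proved, for bounded returns and convex $\mathcal V$, that whenever a proper Schur convex deviation measure makes $X^*$ optimal, so does a mixture of conditional value-at-risk (CVaR) deviations. They also gave a scenario-based procedure for computing such a mixture, related to the least-squares calibration of Kalinchenko et al. [9].

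Later work treated coherent and convex risk measures [7, 13] and the recovery of expected returns for a known deviation measure [5]. Other related results concern elicitation from a finite candidate list by designed questions [14], the instability of recovering a utility from a value function in a complete market [1], and sampling error in the forward problem for fixed $n$ [22]. None of these results says whether a deviation measure fitted to a portfolio and $T$ historical scenarios is close to the one that the investor uses. This closeness is what would justify using the fitted measure in other markets.

This work answers the question for large markets with short selling, a fixed Sharpe ratio, and CVaR levels in a compact subinterval of $(0,1)$. Each mixed CVaR-deviation is assigned a sequence of *probit moments*. Under the independent-shock assumptions A1–A3 of Section 3.3, and for all but a vanishing fraction of portfolios, there are two main results.

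- If two mixed CVaR-deviations first differ in probit moment $k$, they can be distinguished if and only if $T/n^k\to\infty$ (Proposition 6). Thus, recovering one unknown CVaR level takes $T\gg n$, a mixture of two takes $T\gg n^3$, and a mixture of three takes $T\gg n^5$ (Proposition 7).
- For $n\le T\le\exp(n^\gamma)$, the minimax error in the metric of [6] is of order $\ln n/\ln T$ (Propositions 9 and 11). If the covariance matrix is polynomially conditioned, the least-squares procedure of [6, 9] attains this rate without knowing the return distribution.

Consequently, no polynomial number of scenarios suffices to recover a general mixed CVaR-deviation. This obstruction extends to most portfolios in every log-concave market, and to index-like portfolios in single-factor markets with a smooth factor density (Propositions 11 and 12).

The proofs borrow moment matching and polynomial approximation from nonparametric statistics [11, 12, 20], the two-copy argument for random projections from [4, 8], and the Cornish–Fisher expansion [3]. The new element is a hierarchy in the optimality conditions of (1): probit moment $k$ enters them at order exactly $n^{-k/2}$.

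Section 2 introduces probit moments, and Section 3 states the statistical problem. Section 4 expands the optimality conditions. Section 5 derives the thresholds, Section 6 finds the minimax error, and Section 7 concludes.

## 2 Mixed CVaR-Deviations

The probability space is atomless. For a random variable (r.v.) $X$, let $F_X$ be its distribution function and $q_X(\alpha)=\inf\{x\,|\,F_X(x)>\alpha\}$. Fix $I=[\alpha_-,\alpha_+]$ with $0<\alpha_-<\alpha_+<1$, and let $\Lambda$ be the set of probability measures on $I$. For $\lambda\in\Lambda$, define

$$\mathcal D_\lambda(X)=\int_I \mathrm{CVaR}^\Delta_\alpha(X)\,d\lambda(\alpha),\qquad \mathrm{CVaR}^\Delta_\alpha(X)=EX-\frac1\alpha\int_0^\alpha q_X(\beta)\,d\beta. \tag{2}$$

In terms of the *risk profile* $g_\lambda$,

$$\mathcal D_\lambda(X)=\int_{\mathbb R}g_\lambda(F_X(x))\,dx,\qquad g_\lambda(\beta)=\int_I\frac{\min\{\alpha,\beta\}-\alpha\beta}{\alpha}\,d\lambda(\alpha). \tag{3}$$

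Errors are measured in the metric of [6, Proposition 11]:

$$d(\lambda,\lambda')=\sup_{|X|\le1}|\mathcal D_\lambda(X)-\mathcal D_{\lambda'}(X)|=2\sup_\beta|g_\lambda(\beta)-g_{\lambda'}(\beta)|\le2. \tag{4}$$

Let $Z$ be a standard normal r.v. with density $\varphi$ and distribution function $\Phi$. Put $z_\alpha=\Phi^{-1}(\alpha)$ and $J=\Phi^{-1}(I)$, and let $H_j=(-1)^j\varphi^{(j)}/\varphi$ be the Hermite polynomials. Observe that $\mathrm{CVaR}^\Delta_\alpha(Z)=\varphi(z_\alpha)/\alpha$.

**Definition 1** *(probit moments). For $\lambda\in\Lambda$, let $\nu_\lambda$ be the probability measure on $J$ given by*

$$\int u\,d\nu_\lambda=\frac1{\mathcal D_\lambda(Z)}\int_I u(z_\alpha)\frac{\varphi(z_\alpha)}{\alpha}\,d\lambda(\alpha). \tag{5}$$

*The probit moments of $\lambda$ are $m_j(\lambda)=\int H_j\,d\nu_\lambda$. The order of a pair $\lambda\ne\lambda'$ is the least $k$ with $m_k(\lambda)\ne m_k(\lambda')$.*

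The map $\lambda\mapsto\nu_\lambda$ is a weakly continuous bijection onto the probability measures on $J$. Since $J$ is compact, every pair has a finite order $k\ge1$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $I$ and on the parameters $\rho$ and $B$ introduced below, unless a subscript shows further dependence. The number $n$ is assumed to be large in terms of the same quantities.

For a signed measure $\sigma$, let $\|\sigma\|_*$ be the supremum of $\int u\,d\sigma$ over 1-Lipschitz functions $u$ with $|u|\le1$. Part (ii) below is a standard moment comparison, cf. [11].

**Proposition 1** *(i) $d(\lambda,\lambda')\le C\|\nu_\lambda-\nu_{\lambda'}\|_*$. In particular, $d$ is weakly continuous.*

*(ii) If $\sigma$ is supported on $J+[-1,1]$ and has total variation at most $C$, then for every $k\ge1$,*

$$\|\sigma\|_*\le \frac Ck+(Ck)^k\max_{0\le j\le k}\Big|\int H_j\,d\sigma\Big|.$$

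**Proof** By (3) and (5),

$$\frac{g_\lambda(\beta)}{\mathcal D_\lambda(Z)}=\int\frac{\min\{\Phi,\beta\}-\beta\Phi}{\varphi}\,d\nu_\lambda,\qquad \frac1{\mathcal D_\lambda(Z)}=\int\frac\Phi\varphi\,d\nu_\lambda .$$

The integrands are bounded and Lipschitz on $J$ uniformly in $\beta$, and $c\le\mathcal D_\lambda(Z)\le C$. This gives (i).

By Jackson's theorem, each admissible $u$ is within $C/k$ of a polynomial $P$ of degree at most $k$ on $J+[-1,1]$. Since $|P|\le C$ there, the extremal property of Chebyshev polynomials gives $|P(z)|\le(C+C|z|)^k$ on $\mathbb R$. Hence $E[P(Z)^2]\le(Ck)^k$. The moduli of the Hermite coefficients $E[P(Z)H_j(Z)]/j!$ therefore sum to at most $(Ck)^k$, and (ii) follows. □

## 3 Mean-Deviation Framework

### 3.1 Portfolio Problem Formulation

There are a risk-free asset with rate of return $r_0$ and $n$ risky assets with the vector of rates of return

$$r=r_0\mathbf 1+A(\mu+\varepsilon). \tag{6}$$

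Here $A$ is an invertible matrix, $\mu\in\mathbb R^n$, and the vector of shocks $\varepsilon$ has a density, zero mean, and identity covariance matrix. The set $\mathcal V$ consists of the returns $r_0+\langle A^\top x,\mu+\varepsilon\rangle$, where $x\in\mathbb R^n$ is the vector of risky weights.

For the observed weights $x^*\ne0$ with return $X^*$, define

$$y=\frac{A^\top x^*}{|A^\top x^*|},\qquad S=\langle y,\varepsilon\rangle,\qquad \Gamma(x)=E[\varepsilon\,1_{\{S>x\}}].$$

Bessel's inequality gives $|\Gamma|\le1$. The Sharpe ratio of $X^*$ is $\langle y,\mu\rangle$, and it is assumed to equal a fixed $\rho>0$. A *fraction of portfolios* always refers to the uniform distribution of $y$ on the unit sphere.

The optimality conditions of [18] take the following form.

**Proposition 2** *$X^*$ has Sharpe ratio $\rho$ and solves (1) with $\mathcal D_\lambda$ and $\pi=EX^*$ if and only if $\mu=\mu_\lambda$, where*

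$$\mu_\lambda=\rho\,\frac{v_\lambda}{\langle y,v_\lambda\rangle},\qquad v_\lambda=\int_J\frac{\Gamma(q_S(\Phi(z)))}{\varphi(z)}\,d\nu_\lambda(z). \tag{7}$$

*Moreover, $\langle y,v_\lambda\rangle=\mathcal D_\lambda(S)/\mathcal D_\lambda(Z)$.*

**Proof** The value $\mathrm{CVaR}^\Delta_\alpha(\langle w,\varepsilon\rangle)$ is the maximum of $-E[Q\langle w,\varepsilon\rangle]$ over $0\le Q\le1/\alpha$ with $EQ=1$. Since $F_S$ is continuous, the only maximizer at $w=y$ is $Q=1_{\{S\le q_S(\alpha)\}}/\alpha$. Hence the gradient at $y$ exists and equals $\Gamma(q_S(\alpha))/\alpha$.

By dominated convergence, the convex function $w\mapsto\mathcal D_\lambda(\langle w,\varepsilon\rangle)$ has the gradient $\mathcal D_\lambda(Z)v_\lambda$ at $y$. Optimality means that this gradient is a nonnegative multiple of $\mu$. Euler's identity and $\langle y,\mu\rangle=\rho$ complete the proof. □

### 3.2 Inverse Portfolio Problem with Sampled Returns

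**Problem I** *Given $x^*$ and $T$ independent scenarios from (6) with $\mu=\mu_\lambda$, estimate the unknown $\lambda\in\Lambda$.*

Tests and estimators may use $A$, $\rho$, and the distribution of $\varepsilon$. The lower bounds thus hold even if expected returns are the only unknown feature of the market. They also remain valid for any class of deviation measures larger than (2).

Let $f$ be the density of $\varepsilon$, and let $\mathcal A(a)=\int\sqrt{f(x)f(x-a)}\,dx$. For $\lambda,\lambda'\in\Lambda$, put $\mathcal A=\mathcal A(\mu_\lambda-\mu_{\lambda'})$. By Le Cam's inequalities [19, Chapter 2], the two error probabilities of any test between $\lambda$ and $\lambda'$ sum to at least

$$1-\sqrt{1-\mathcal A^{2T}}\ \ge\ \mathcal A^{2T}/2, \tag{8}$$

and every estimator $\hat\lambda$ satisfies

$$\max\{E_\lambda d(\hat\lambda,\lambda),\,E_{\lambda'}d(\hat\lambda,\lambda')\}\ge d(\lambda,\lambda')\,\mathcal A^{2T}/4. \tag{9}$$

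### 3.3 Independent Shocks and Regular Portfolios

Through the end of Section 6.1, the following conditions hold with a constant $B\ge1$:

(A1) $\varepsilon_1,\dots,\varepsilon_n$ are independent, and $E\exp(|\varepsilon_i|/B)\le2$;

(A2) each $\varepsilon_i$ has an absolutely continuous density $f_i$ with $\int (f_i')^2/f_i\le B$;

(A3) for every $j\ge3$, at least $n/B$ of the cumulants $\kappa_j(\varepsilon_1),\dots,\kappa_j(\varepsilon_n)$ have modulus at least $j^{-Bj}$.

The shocks may have different distributions, and the covariance matrix $AA^\top$ is arbitrary. Some condition like A3 is needed for recovery. For normal shocks, $\mu_\lambda=\rho y$ for all $\lambda$, and for symmetric shocks, $\mathrm{CVaR}^\Delta_\alpha$ and $\mathrm{CVaR}^\Delta_{1-\alpha}$ are proportional on $\mathcal V$.

**Example 1** *A1–A3 hold if each shock is a standardized sum of a normal r.v. and an independent compound Poisson r.v. with downward exponential jumps, provided that the normal variances, jump intensities, and mean jump sizes lie in a compact subset of $(0,\infty)$.*

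**Detail.** The normal component bounds the Fisher information. For $j\ge3$, $|\kappa_j|=a\,j!\,b^j$, where $a$ is the intensity and $b$ is the standardized mean jump size. □

Condition A2 gives $\int(\sqrt{f_i(x-a)}-\sqrt{f_i(x)})^2dx\le Ba^2/4$, so that

$$\mathcal A(a)\ge1-B|a|^2/8. \tag{10}$$

By A1, $\psi_i(s)=\ln Ee^{s\varepsilon_i}$ is analytic and uniformly bounded on a fixed complex disc. Hence, for $|s|\le c$,

$$|\psi_i(s)-s^2/2|\le C|s|^3,\qquad|\psi_i'(s)|\le C|s|,\qquad\text{and}\qquad|\kappa_j(\varepsilon_i)|\le C^jj!. \tag{11}$$

For $j\ge0$, define the vectors

$$p_j=\Big(\frac{\kappa_{j+2}(\varepsilon_i)\,y_i^{j+1}}{(j+1)!}\Big)_{i=1}^n,\qquad\text{so that }p_0=y. \tag{12}$$

**Proposition 3** *There is $C_0=C_0(B)$ such that all but a fraction $C/n$ of portfolios satisfy*

*(R1) $\max_i|y_i|\le n^{-3/8}$;*

*(R2) $\sum_i|y_i|^j\le(8j)^jn^{1-j/2}$ for all integers $j\ge2$;*

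*(R3) $\big|\sum_{j=0}^Ka_jp_j\big|\ge(2K)^{-C_0K}\max_j|a_j|n^{-j/2}$ for all $1\le K\le n^{1/4}$ and $a\in\mathbb R^{K+1}$.*

Such portfolios will be called *regular*.

**Proof** Write $y=G/|G|$ with a standard normal vector $G$. By normal tail bounds and Chebyshev's inequality, with probability at least $1-C/n$,

$$\tfrac12\sqrt n\le|G|\le2\sqrt n,\qquad\max_i|G_i|\le \tfrac12n^{1/8},\qquad\frac1n\sum_i|G_i|^j\le2(2j)^j\ \text{ for all }j\ge2.$$

Indeed, the last bound fails for a given $j$ with probability at most $(2j)^{-j}/n$. This event implies R1 and R2.

Fix $b\in\mathbb R^{K+1}$ with $\max_j|b_j|=1$, and put

$$P_i(t)=\sum_{j=0}^K b_j\frac{\kappa_{j+2}(\varepsilon_i)}{(j+1)!}t^{j+1},\qquad \mathcal N(b)=\Big(\frac1n\sum_iP_i(G_i)^2\Big)^{1/2}.$$

By A3, at least $n/B$ of the $P_i$ have a coefficient of modulus at least $\tau=(2K)^{-CK}$. Factor such a polynomial as $a\prod_l(t-t_l)$. Then $|a|\prod_l(1+|t_l|)\ge\tau$.

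Let $\delta=1/(2K+2)$. The points $t\in[-1,1]$ at distance at least $\delta$ from every $\mathrm{Re}\,t_l$ form a set of length at least 1. On this set, $|t-t_l|\ge\delta(1+|t_l|)/3$ for all $l$. Thus $|P_i(G_i)|\ge\tau(\delta/3)^{K+1}$ with probability at least $\varphi(1)>1/5$. By Hoeffding's inequality, $\mathcal N(b)\ge(2K)^{-CK}$ except with probability $e^{-n/(50B)}$.

On the event in the first paragraph, the seminorm $\mathcal N$ has Lipschitz constant at most $(2K)^{CK}$. It therefore suffices to have the lower bound on a net of $(2K)^{CK^2}$ vectors $b$. A union bound over these nets for all $K\le n^{1/4}$ gives a failure probability of at most $e^{-cn}$. Taking $b_j$ proportional to $a_j|G|^{-j-1}$ yields R3. □

Put $\theta=n^{-1/2}$. For a regular portfolio, R2 and (11) imply

$$|p_j|\le C_j\theta^j,\qquad|\kappa_j(S)|\le C_j\theta^{j-2}. \tag{13}$$

## 4 Expansion of the Optimality Conditions

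Let $y$ be regular, and let $R=cn^{1/8}$. Define

$$\mathcal E(s)=e^{-s^2/2}Ee^{sS}=\sum_le_ls^l,\qquad\frac1{\mathcal E(s)}=\sum_l\tilde e_ls^l,\qquad p(s)=\Big(\frac{\psi_i'(y_is)}s\Big)_{i=1}^n=\sum_jp_js^j.$$

Here $e_0=1$ and $e_1=e_2=0$. Since $\sum_i|y_i|^3\le n^{-3/8}$, (11) shows that all three functions are analytic and bounded by $C$ on $|s|\le R$. In particular,

$$|e_l|+|\tilde e_l|\le CR^{-l}. \tag{14}$$

The next statement is an Edgeworth-type expansion whose length may grow with $n$.

**Proposition 4** *For a regular portfolio, $8\le K\le n^{1/4}$, and all $x\in\mathbb R$,*

$$\Big|\Gamma(x)-\varphi(x)\sum_{j+l\le K}e_l\,p_jH_{j+l}(x)\Big|+\Big|F_S(x)-\Phi(x)+\varphi(x)\sum_{l=3}^Ke_lH_{l-1}(x)\Big|\le K^{CK}n^{-K/8}. \tag{15}$$

**Proof** It suffices to bound the integrals of the moduli of the Fourier transforms of both differences. With $s=\mathrm i\xi$, the transforms of $\Gamma$, $\Phi-F_S$, and $\varphi H_j$ are

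$$E[\varepsilon e^{sS}]/s,\qquad(Ee^{sS}-e^{s^2/2})/s,\qquad s^je^{s^2/2},$$

respectively. For $|s|\le R$, the first equals $p(s)\mathcal E(s)e^{s^2/2}$.

By Cauchy's estimates, the transforms of both differences are at most $C(2|\xi|/R)^Ke^{-\xi^2/2}$ for $|\xi|\le R/2$. The same bound holds for $|\xi|>R/2$ for all terms containing the factor $e^{s^2/2}$. Its integral is at most $K^{CK}n^{-K/8}$.

It remains to treat $E[\varepsilon e^{sS}]/s$ and $Ee^{sS}/s$ for $|\xi|>R/2$. Let $\chi_l$ be the characteristic function of $\varepsilon_l$. As in [21], the Cauchy–Schwarz inequality gives

$$\xi^2|\chi_l(\xi)|^2=\Big|\int(e^{\mathrm i\xi x}-\chi_l(\xi))f_l'(x)\,dx\Big|^2\le B(1-|\chi_l(\xi)|^2),$$

that is, $|\chi_l(\xi)|^2\le(1+\xi^2/B)^{-1}$. Since $4Ky_l^2\le1$, Bernoulli's inequality gives $1+y_l^2\xi^2/B\ge(1+\xi^2/(4BK))^{4Ky_l^2}$. As $\sum_{l\ne i}y_l^2\ge1/2$, it follows that

$$\prod_{l\ne i}|\chi_l(y_l\xi)|\le(4BK/\xi^2)^K\quad\text{for every }i.$$

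This product bounds both $|Ee^{sS}|$ and $|E[\varepsilon_ie^{sS}]|$. The remaining integrals are therefore at most $2\sqrt n\,(16BK/R^2)^K\le K^{CK}n^{-K/8}$. □

**Proposition 5** *Fix $k\ge1$, and let the portfolio be regular.*

*(i) If $m_j(\lambda)=m_j(\lambda')$ for all $j<k$, then $|\mu_\lambda-\mu_{\lambda'}|\le C_kn^{-k/2}$.*

*(ii) There is $u_k\in\mathbb R^n$, determined by $\rho$ and $p_0,\dots,p_k$, such that $|u_k|\le C_kn^{k/2}$ and*

$$|\langle u_k,\mu_\lambda\rangle-m_k(\lambda)|\le C_kn^{-1/2}\quad\text{for all }\lambda\in\Lambda.$$

**Proof** Constants in $O(\cdot)$ may depend on $k$. Let $K=8(k+1)$ and $\bar\kappa_j=\kappa_j(S)/\theta^{j-2}$. By (13), the $\bar\kappa_j$ with $j\le K$ are bounded, and $\bar\kappa_2=1$. For a real parameter $t$, define $e_l(t)$ by

$$\exp\Big(\sum_{j=3}^K\bar\kappa_jt^{j-2}\frac{s^j}{j!}\Big)=\sum_le_l(t)s^l. \tag{16}$$

Each $e_l(t)$ is a polynomial divisible by $t^{\lceil l/3\rceil}$, and $e_l(\theta)=e_l$ for $l\le K$. Put

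$$F_t=\Phi-\varphi\sum_{l=3}^Ke_l(t)H_{l-1},\qquad f_{t,j}=(-1)^jF_t^{(j+1)}=\varphi\sum_{l=0}^Ke_l(t)H_{l+j}.$$

By (13) and (15), $F_S=F_\theta+O(\theta^{k+1})$ and $\Gamma=\sum_{j=0}^kp_jf_{\theta,j}+O(\theta^{k+1})$.

For small $t$ and $z$ near $J$, the implicit function theorem gives a smooth solution $q=q(t,z)$ of $F_t(q)=\Phi(z)$ with $q(0,z)=z$. Its derivatives are bounded uniformly over bounded $\bar\kappa_j$. Since $F_\theta'\ge c$ near $J$ and $F_S$ is monotone, $q_S(\Phi(z))=q(\theta,z)+O(\theta^{k+1})$ on $J$. Thus

$$v_\lambda=\sum_{j=0}^kp_j\int h_j(\theta,z)\,d\nu_\lambda(z)+O(\theta^{k+1}),\qquad h_j(t,z)=\frac{f_{t,j}(q(t,z))}{\varphi(z)}. \tag{17}$$

With primes denoting derivatives in $z$,

$$h_0=1/q',\qquad h_{j+1}=(zh_j-h_j')/q',\qquad h_j(0,z)=H_j(z). \tag{18}$$

We claim that, for $l\le k$, the Taylor coefficient of $t^l$ in $h_j$ is a polynomial in $z$ of degree at most $j+l$. Let $P_l(z)$ be the coefficient of $t^l$ in $q$. Expanding $(F_t(q)-\Phi(z))/\varphi(z)=0$ in powers of $t$ and $q-z$ shows recursively that each $P_l$ is a polynomial. If $\deg P_i\le i+1$ for all $i\le l$, then (18) proves the claim through order $l$.

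The bound $\deg P_l\le l+1$ is the classical degree property of the Cornish–Fisher polynomials, and it can be verified as follows. Differentiating (16) in $s$ and using $xH_l=H_{l+1}+lH_{l-1}$ gives

$$xf_{t,0}(x)=\sum_{j=1}^{k+1}\frac{\bar\kappa_{j+1}t^{j-1}}{j!}f_{t,j}(x)+O(t^{k+1}).$$

Setting $x=q$ and dividing by $\varphi(z)$ yields

$$\frac q{q'}=\frac z{(q')^2}+\frac{q''}{(q')^3}+\sum_{j=2}^{k+1}\frac{\bar\kappa_{j+1}t^{j-1}}{j!}h_j+O(t^{k+1}).$$

Suppose that the degree bound holds below order $l$. Comparing the coefficients of $t^l$ shows that $P_l+zP_l'-P_l''$ has degree at most $l+1$. The operator $P\mapsto P+zP'-P''$ preserves degrees, so $\deg P_l\le l+1$. The claim follows by induction.

Under the hypothesis of (i), $\nu_\lambda-\nu_{\lambda'}$ annihilates polynomials of degree less than $k$. By the claim and Taylor's formula,

$$\int h_j(\theta,z)\,d(\nu_\lambda-\nu_{\lambda'})=O(\theta^{k-j}),\qquad j\le k.$$

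Then (13) and (17) give $|v_\lambda-v_{\lambda'}|=O(\theta^k)$. They also give $v_\lambda=y+O(\theta)$ for every $\lambda$, so (i) follows from (7).

By R3, the functional $\sum_{j=0}^ka_jp_j\mapsto a_k$ is well defined on the span of $p_0,\dots,p_k$ and has norm $O(\theta^{-k})$. Let $\rho u_k$ be the vector in that span representing it. By (17) and (18), $\langle\rho u_k,v_\lambda\rangle=m_k(\lambda)+O(\theta)$, which proves (ii). □

The proof with $k=1$ also shows that, uniformly over $\alpha\in I$ and $\lambda\in\Lambda$,

$$q_S(\alpha)=z_\alpha+O(\theta),\qquad\mathcal D_\lambda(S)=\mathcal D_\lambda(Z)+O(\theta). \tag{19}$$

## 5 Exact Thresholds for the Number of Scenarios

In this section, $n\to\infty$ along any sequence of markets satisfying A1–A3 with the same $B$, the portfolios are regular, and $T=T(n)$.

**Proposition 6** *(threshold for a pair). Let a pair $\lambda\ne\lambda'$ in $\Lambda$ have order $k$. There are tests between $\lambda$ and $\lambda'$ whose error probabilities tend to zero if and only if $T/n^k\to\infty$. If $T/n^k\to0$, the two error probabilities of every test sum to at least $1-o(1)$.*

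**Proof** Let $\bar r$ be the average of the scenarios, let $\hat\mu=A^{-1}(\bar r-r_0\mathbf 1)$, and let $\hat m_j=\langle u_j,\hat\mu\rangle$. The variance of $\hat m_j$ is $|u_j|^2/T$. Hence Proposition 5(ii) gives, uniformly over $\Lambda$,

$$E_\lambda(\hat m_j-m_j(\lambda))^2\le C_j\Big(\frac1n+\frac{n^j}T\Big). \tag{20}$$

If $T/n^k\to\infty$, choosing the measure whose probit moment $k$ is nearer to $\hat m_k$ is therefore a consistent test.

Conversely, Proposition 5(i) and (10) give $\mathcal A\ge1-C_kn^{-k}$. Thus $\mathcal A^{2T}$ stays away from zero along any subsequence on which $T/n^k$ is bounded, and it tends to 1 if $T/n^k\to0$. Now apply (8). □

**Proposition 7** *(finite mixtures). Fix $s\ge1$, and let $\Lambda_s\subset\Lambda$ consist of the measures with at most $s$ atoms. Estimators with $\sup_{\lambda\in\Lambda_s}E_\lambda d(\hat\lambda,\lambda)\to0$ exist if and only if*

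$$T/n^{2s-1}\to\infty.$$

*If $s\ge2$ distinct levels in $I$ are prescribed and only their weights are unknown, the necessary and sufficient condition is $T/n^{s-1}\to\infty$.*

**Proof** A nonzero signed measure with at most $2s$ atoms cannot annihilate all polynomials of degree at most $2s-1$. Hence $m=(m_1,\dots,m_{2s-1})$ is continuous and injective on the weakly compact set $\Lambda_s$. By Proposition 1(i), its inverse is uniformly continuous with respect to $d$. By (20), a minimizer of $|m(\lambda)-\hat m|$ over $\Lambda_s$ is uniformly consistent when $T/n^{2s-1}\to\infty$.

Conversely, take $z_1<\dots<z_{2s}$ in $J$. The divided-difference measure

$$\sum_i\frac{\delta_{z_i}}{\prod_{l\ne i}(z_i-z_l)}$$

has alternating signs. It annihilates polynomials of degree at most $2s-2$, but not $z^{2s-1}$. Its normalized positive and negative parts are $\nu_\lambda$ and $\nu_{\lambda'}$ for a pair in $\Lambda_s$ of order $2s-1$. A consistent estimator would distinguish this pair, so Proposition 6 applies.

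For prescribed levels, both arguments apply with the $s$ corresponding points of $J$ in place of $2s$ points. □

**Remark 1** *The order of a pair does not depend on the portfolio. Hence the lower bounds in Propositions 6 and 7 persist if each scenario comes with its own regular portfolio, fixed in advance, and the corresponding expected returns (7). The factor $\mathcal A^{T}$ is then replaced by a product of $T$ factors, each at least $1-C_kn^{-k}$.*

## 6 Minimax Error

### 6.1 Least-Squares Calibration

**Proposition 8** *There is $\gamma>0$ such that, for a regular portfolio and an integer $1\le k\le n^\gamma$,*

$$|\mu_\lambda-\mu_{\lambda'}|\le n^{-2k}\quad\text{implies}\quad d(\lambda,\lambda')\le C/k.$$

**Proof** Let $\sigma_\lambda$ be the image of $\varphi(q_S(\alpha))\,d\lambda(\alpha)/(\alpha\mathcal D_\lambda(S))$ under $q_S$, and let $\sigma=\sigma_\lambda-\sigma_{\lambda'}$. Then $\mu_\lambda-\mu_{\lambda'}=\rho\int(\Gamma/\varphi)\,d\sigma$. By (19), $\sigma$ satisfies the hypotheses of Proposition 1(ii), and $\|\sigma-(\nu_\lambda-\nu_{\lambda'})\|_*\le C\theta$.

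Let $K=16k$. For $j\le K$, put

$$b_j=\int H_j\,d\sigma,\qquad a_j=\sum_{l=0}^{K-j}e_lb_{j+l},\qquad\text{so that}\qquad b_j=\sum_{l=0}^{K-j}\tilde e_la_{j+l}.$$

All these numbers have modulus at most $K^{CK}$. By (15) and the hypothesis, $|\sum_{j\le K}a_jp_j|\le K^{CK}n^{-2k}$. Then R3 gives $|a_j|\le K^{CK}n^{-k}$ for $j\le2k$.

For $j\le k$, use this bound for the terms of $b_j$ with $l\le k$, and use (14) for those with $l>k$. The result is $|b_j|\le K^{CK}n^{-k/8}$. Proposition 1 now yields

$$d(\lambda,\lambda')\le C/k+C\theta+(Ck)^{Ck}n^{-k/8}.$$

For small $\gamma$, the last term is at most $n^{-k/16}\le1/k$, and $\theta\le1/k$. □

Let hats denote quantities computed from the $T$ equally weighted scenarios, and let $\hat Q_\alpha$ be the empirical risk identifier of $X^*$ for $\mathrm{CVaR}^\Delta_\alpha$. If $\alpha T$ is an integer, $\hat Q_\alpha$ equals $1/\alpha$ on the $\alpha T$ worst scenarios and 0 elsewhere. The residual of the optimality conditions in [6, Section 4] is

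$$\hat c(\alpha)=(\bar r-r_0\mathbf 1)\,\widehat{\mathrm{CVaR}}{}^\Delta_\alpha(X^*)+(\hat EX^*-r_0)\,\widehat{\mathrm{covar}}(r,\hat Q_\alpha).$$

Let $\hat\lambda_{LS}$ minimize $|\int\hat c\,d\lambda|^2$ over probability measures on the grid $I\cap\{1/T,2/T,\dots\}$. This quadratic program uses only $x^*$, $r_0$, $I$, and the scenarios.

**Proposition 9** *(upper bound). Assume A1–A3 and $\|A\|\,\|A^{-1}\|\le n^B$. For a regular portfolio and $n\le T\le\exp(n^\gamma)$,*

$$\sup_{\lambda\in\Lambda}E_\lambda d(\hat\lambda_{LS},\lambda)\le C\,\frac{\ln n}{\ln T}.$$

*If $\hat c$ is replaced by $A^{-1}\hat c$, no condition on $A$ is needed.*

**Proof** Since $d\le2$, we may assume that $T\ge n^{C_1}$ for a large constant $C_1$. Put $w(\alpha)=\Gamma(q_S(\alpha))/\alpha$ and $\hat w(\alpha)=\hat E[(1-\hat Q_\alpha)\varepsilon]$. Then

$$\hat c(\alpha)=|A^\top x^*|\,A\hat b(\alpha),\qquad\hat b(\alpha)=\langle y,\hat w(\alpha)\rangle\hat\mu-\langle y,\hat\mu\rangle\hat w(\alpha).$$

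Its population version $b(\alpha)=\langle y,w(\alpha)\rangle\mu_\lambda-\rho w(\alpha)$ satisfies

$$\int b\,d\lambda'=\mathcal D_{\lambda'}(S)(\mu_\lambda-\mu_{\lambda'})\quad\text{for all }\lambda'\in\Lambda. \tag{21}$$

Let $M^2=\hat E|\varepsilon|^2$, so that $EM^2=n$. The r.v. $\alpha\hat Q_\alpha$ takes values in $[0,1]$, increases with $\alpha$, and has empirical mean $\alpha$. The Cauchy–Schwarz inequality therefore gives

$$|\hat w(\alpha)-\hat w(\alpha')|\le CM|\alpha-\alpha'|^{1/2}.$$

The same bound without $M$ holds for $w$. Also, if $\hat\alpha$ is the fraction of scenarios with $S\le q_S(\alpha)$, then

$$\big|\hat E[\varepsilon(\alpha\hat Q_\alpha-1_{\{S\le q_S(\alpha)\}})]\big|\le M|\alpha-\hat\alpha|^{1/2}.$$

Since $\hat\alpha$, $\hat E\varepsilon$, and $\hat E[\varepsilon1_{\{S\le q_S(\alpha)\}}]$ are sample means, $E|\hat w(\alpha)-w(\alpha)|\le C\sqrt n\,T^{-1/4}$ for each $\alpha$. A grid of mesh $T^{-1/6}$ then gives

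$$E\Big[|\hat\mu-\mu_\lambda|+\sup_I|\hat w-w|\Big]\le C\sqrt n\,T^{-1/12}.$$

With probability at least $1-CT^{-1/24}$, it follows that $\sup_I|\hat b-b|\le C\sqrt n\,T^{-1/24}$.

Rounding $\lambda$ to the grid produces a feasible $\lambda'$ with $|\int b\,d\lambda'|\le CT^{-1/2}$. On the above event, the minimality of $\hat\lambda_{LS}$, (19), and (21) imply

$$|\mu_\lambda-\mu_{\hat\lambda_{LS}}|\le Cn^{B+1/2}T^{-1/24}\le T^{-1/48}.$$

Proposition 8 with $k=\lfloor\ln T/(96\ln n)\rfloor$ bounds the expected error by $C/k+CT^{-1/24}$, as required. With $A^{-1}\hat c$, the factor $n^B$ does not arise. □

### 6.2 Lower Bound

In this section, *either* A1–A2 hold *or* $\varepsilon$ has a log-concave density. In the latter case, the shocks may be dependent. Let $G$ be a centered normal vector with covariance $\mathrm{Id}/n$, independent of $\varepsilon$, and let $Y=\langle G,\varepsilon\rangle$.

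Three known facts about a log-concave density $f$ are used:

- every polynomial $P$ of degree at most two satisfies $\|P\|_p\le Cp^2\|P\|_2$ for $p\ge2$ [2];
- if the mean is zero and the covariance is the identity, then $\mathrm{Var}\,|\varepsilon|^2\le Cn\ln n$ [10];
- under the same normalization, $f(x)\ge2^{-8n}$ for $|x|\le1/9$ [15, Theorem 5.14].

**Proposition 10** *(i) $\mathcal A(a)\ge1-Cn^2|a|$.*

*(ii) Let $K\ge1$, and let $\omega:\mathbb R\to[-1,1]$ satisfy $E[\omega(Z)H_j(Z)]=0$ for $0\le j<K$. Then, with $\delta_K=CK^3n^{-1/3}$,*

$$E_G\big(E_\varepsilon\omega(Y)\big)^2\le\delta_K^K,\qquad E_G\big|E_\varepsilon[\varepsilon\,\omega(Y)]\big|^2\le n\,\delta_K^{K+1}.$$

**Proof** Under A1–A2, (i) follows from (10) and $\mathcal A\ge0$. In the log-concave case, $\mathcal A$ is log-concave by Prékopa's theorem, and $\mathcal A(0)=1$. The density bound gives $\mathcal A(a)\ge e^{-Cn^2}$ for $|a|=1/18$. Hence $\mathcal A(a)\ge e^{-Cn^2|a|}$ for $|a|\le1/18$, which implies (i).

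Let $\varepsilon'$ be an independent copy of $\varepsilon$, let $\Sigma$ be the Gram matrix of $\varepsilon/\sqrt n$ and $\varepsilon'/\sqrt n$, and let $\Delta=\|\Sigma-\mathrm{Id}\|$. Then

$$\|\Delta\|_p\le Cp^3n^{-1/3},\qquad p\ge2. \tag{22}$$

Under A1, this is the Marcinkiewicz–Zygmund inequality applied to $\sum(\varepsilon_i^2-1)$ and $\sum\varepsilon_i\varepsilon_i'$. In the log-concave case, it follows from the first two facts and $E\langle\varepsilon,\varepsilon'\rangle^2=n$.

Given $\varepsilon$ and $\varepsilon'$, the pair $Y$, $Y'=\langle G,\varepsilon'\rangle$ is normal with covariance $\Sigma$. We claim that

$$|E_G[\omega(Y)\omega(Y')]|\le(2\Delta)^K. \tag{23}$$

This is trivial if $\Delta\ge1/2$. Otherwise, let $1+t_1$ and $1+t_2$ be the eigenvalues of $\Sigma$. In an eigenbasis, the density of $N(0,\Sigma)$ with respect to $N(0,\mathrm{Id})$ is

$$\prod_{i=1}^2\sum_{l\ge0}\frac{t_i^l\,H_{2l}(x_i)}{2^l\,l!}.$$

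Its Hermite component of total degree $2m$ has squared norm at most

$$\Delta^{2m}4^{-m}\sum_{l=0}^m\binom{2l}l\binom{2m-2l}{m-l}=\Delta^{2m}.$$

The function $\omega\otimes\omega$ is orthogonal to all polynomials of total degree less than $2K$. Hence the left side of (23) is at most $(\sum_{m\ge K}\Delta^{2m})^{1/2}\le(2\Delta)^K$.

The two quantities in (ii) equal $E[\omega(Y)\omega(Y')]$ and $E[\langle\varepsilon,\varepsilon'\rangle\omega(Y)\omega(Y')]$. Since $|\langle\varepsilon,\varepsilon'\rangle|\le n\Delta$, (22) and (23) finish the proof. □

**Proposition 11** *(lower bound). Assume either A1–A2 or log-concavity. There is $\gamma>0$ such that, for each $T$ with $n\le T\le\exp(n^\gamma)$ and for all but a fraction $n^{-\gamma}$ of portfolios, every estimator satisfies*

$$\sup_{\lambda\in\Lambda}E_\lambda d(\hat\lambda,\lambda)\ge c\,\frac{\ln n}{\ln T}.$$

**Proof** Let $N$ be the least odd integer with $N\ge4\ln T/\ln n+16$. For $\gamma\le1/60$, we have $N\le22\ln T/\ln n\le n^{1/50}$. Fix an interval $[z_0-\ell,z_0+\ell]$, with $\ell>0$, in the interior of $J$.

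*Two measures with equal moments.* The formula $W(\cos t)=\cos^2(Nt)/\cos^2t$ defines a nonnegative polynomial of degree $2N-2$ with $W(0)=N^2$. As a function of $t$, it is a shifted Fejér kernel with mean $N$. Put $x_i=\cos(i\pi/(4N))$ for $0\le i<8N$, and

$$\eta_b=\frac1{4N^2}\sum_{i\equiv b\ (\mathrm{mod}\ 2)}W(x_i)\,\delta_{z_0+\ell x_i},\qquad b=0,1.$$

Averaging over $4N$ equally spaced angles is exact for trigonometric polynomials of degree less than $4N$. Hence $\eta_0$ and $\eta_1$ are probability measures with equal moments through degree $2N+1$. Also, $\eta_0\{z_0\}=1/2$ and $\eta_1\{z_0\}=0$. All other atoms are farther than $\ell/(2N)$ from $z_0$.

*Choice of the portfolio.* Let $y=G/|G|$, and define

$$\omega(x)=\int\frac{1_{\{x>z\}}-1+\Phi(z)}{\varphi(z)}\,d(\eta_0-\eta_1)(z),\qquad V_b=\int\frac{E_\varepsilon[\varepsilon1_{\{Y>z\}}]}{\varphi(z)}\,d\eta_b(z).$$

Then $|\omega|\le C$, $E\omega(Z)=0$, and

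$$E[\omega(Z)H_j(Z)]=\int H_{j-1}\,d(\eta_0-\eta_1)=0,\qquad 1\le j\le2N.$$

Since $V_0-V_1=E_\varepsilon[\varepsilon\omega(Y)]$ and $\delta_{2N}\le n^{-1/4}$, Proposition 10(ii) gives $E_G|V_0-V_1|^2\le n^{1-N/2}$.

Let $F$ be the distribution function of $Y$ given $G$. Proposition 10(ii) with $K=1$, applied to $1_{\{x\le z\}}-\Phi(z)$, gives $E_G(F(z)-\Phi(z))^2\le Cn^{-1/3}$. Therefore, with probability at least $1-Cn^{-1/9}$,

$$|G|\le2,\qquad|V_0-V_1|\le n^{1-N/4},\qquad|F-\Phi|\le n^{-1/9}\ \text{ at }\ z_0,\ z_0\pm\frac\ell{2N},\ z_0\pm\ell.$$

Fix such a $G$.

*Two investors with close expected returns.* Let $\lambda_b$ be the image under $F$ of $F\,d\eta_b/(M_b\varphi)$, where $M_b=\int(F/\varphi)\,d\eta_b\in[c,C]$. Then $\lambda_b\in\Lambda$ and $V_b=M_b\mathcal D_{\lambda_b}(Z)v_{\lambda_b}$. Since $g_{\lambda_b}\ge\alpha_-(1-\alpha_+)$ on $I$, and $F$ maps $[z_0-\ell,z_0+\ell]$ into $I$, (3) gives

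$$\langle y,V_b\rangle=M_b\mathcal D_{\lambda_b}(Y)/|G|\ge c.$$

As $|V_b|\le C$, (7) yields $|\mu_{\lambda_0}-\mu_{\lambda_1}|\le Cn^{1-N/4}$. By Proposition 10(i) and the choice of $N$,

$$\mathcal A^{2T}\ge1-CTn^{3-N/4}\ge1-C/n.$$

*Distance between the investors.* Let $\alpha_*=F(z_0)$. Then $\lambda_0\{\alpha_*\}\ge c$ and $\lambda_1\{\alpha_*\}=0$. Since $n^{-1/9}=o(1/N)$, neither measure has another atom within distance $\tau=c/N$ of $\alpha_*$. By (3),

$$2g_{\lambda_b}(\alpha_*)-g_{\lambda_b}(\alpha_*-\tau)-g_{\lambda_b}(\alpha_*+\tau)=\tau\lambda_b\{\alpha_*\}/\alpha_*.$$

Hence $d(\lambda_0,\lambda_1)\ge c/N$ by (4), and (9) completes the proof. □

Propositions 3, 9, and 11 together solve Problem I up to constants. Under A1–A3, for some $\gamma>0$, each $n\le T\le\exp(n^\gamma)$, and all but a fraction $2n^{-\gamma}$ of portfolios,

$$c\,\frac{\ln n}{\ln T}\ \le\ \inf_{\hat\lambda}\,\sup_{\lambda\in\Lambda}E_\lambda d(\hat\lambda,\lambda)\ \le\ C\,\frac{\ln n}{\ln T}. \tag{24}$$

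### 6.3 Index Portfolios

The risk of a broad index is concentrated in a market factor, so an index may belong to the exceptional set in Proposition 11. Polynomially many scenarios are insufficient in this case as well.

**Proposition 12** *Assume A1–A2, and let $\varepsilon_1$ have a fixed positive density $f_1$ in the Schwartz class. Suppose that $y_1>0$, $1-y_1^2\le n^{-\beta}$, and $T\le n^a$ for fixed $a,\beta>0$. Then the minimax error in Problem I stays bounded away from zero as $n\to\infty$.*

**Proof** Write $S/y_1=\varepsilon_1+U$. The Marcinkiewicz–Zygmund inequality gives $\|U\|_p\le C_pn^{-\beta/2}$. Put $L_0(z)=\int_z^\infty f_1$ and $L_1(z)=\int_z^\infty xf_1(x)\,dx>0$.

The vector $\tilde\Gamma(z)=E[\varepsilon1_{\{\varepsilon_1+U>z\}}]$ has the first coordinate $EL_1(z-U)$ and the other coordinates $E[\varepsilon_iL_0(z-U)]$. Fix an integer $K>2(a+2)/\beta$. By Taylor's formula and Bessel's inequality, $\tilde\Gamma$ is within $O(n^{-\beta K/2})$ of a combination, with vector coefficients, of the $2K$ functions $L_0^{(j)}$ and $L_1^{(j)}$, $j<K$.

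Fix $2K+2$ points that $F_{\varepsilon_1}$ maps into the interior of $I$. Some nonzero signed measure on these points annihilates the constants and these $2K$ functions. Let $\eta_0$ and $\eta_1$ be its positive and negative parts. With $F=F_{\varepsilon_1+U}$, let $\lambda_b$ be the normalized image of $F\,d\eta_b$ under $F$.

Then $\mu_{\lambda_b}=\rho V_b/\langle y,V_b\rangle$, where $V_b=\int\tilde\Gamma\,d\eta_b$ is bounded and $\langle y,V_b\rangle\to\int L_1\,d\eta_b>0$. Hence $|\mu_{\lambda_0}-\mu_{\lambda_1}|=O(n^{-\beta K/2})$, and $\mathcal A^{2T}\to1$ by Proposition 10(i).

The measures $\lambda_0$ and $\lambda_1$ converge weakly to measures with disjoint supports. Thus $d(\lambda_0,\lambda_1)$ has a positive limit, and (9) applies. □

## 7 Conclusions

Under A1–A3, a regular portfolio reveals its owner's mixed CVaR-deviation one probit moment at a time, and each further moment multiplies the required number of scenarios by a factor of order $n$. This gives the exact threshold $n^{2s-1}$ for mixtures of $s$ CVaR-deviations and the minimax rate (24) for general mixtures with levels in $I$. In the stated range of $T$, and for polynomially conditioned markets, least-squares calibration is optimal up to a constant factor.

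The constants have not been tracked, so numerical comparisons indicate only orders of magnitude. The illustration in [6] has 91 assets and about two years of weekly returns, whereas the threshold for two unknown levels is of order $91^3\approx7.5\cdot10^5$. For dependent log-concave shocks and for index portfolios, only lower bounds have been proved. Matching upper bounds in those settings, and the rate when CVaR levels may approach 0 or 1, remain open.
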